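# Learnability of Clauses with Bounded Indeterminacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A Horn clause is *$l$-indeterminate* if no prefix of its body has more than $l$ solutions on any instance. Cohen [1993] proved that such clauses are polynomially predictable when they are drawn from a language with *polynomial literal support*. We ask what the bound on indeterminacy achieves by itself. Over an arbitrary background theory it does not help: with six facts, 2-indeterminate clauses of depth one emulate all boolean circuits. We then show that it has a drastic effect over every fixed theory on the tractable side of the constraint satisfaction dichotomy. There, a clause of bounded indeterminacy, however deep, is equivalent to a polynomial-size CNF formula whose atoms are equations of bounded degree modulo small primes. For theories of bounded width no modular arithmetic is needed, and the clauses are no harder to predict than DNF. For theories closed under a semilattice operation, they are predictable with membership queries. In each of these three classes, unrestricted clauses can be as hard as circuits. Finally, we classify the theories with two constants. The main tool is an intersection theorem for subalgebras of powers of a finite Taylor algebra.

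## 1 Introduction

Many positive results on learning logic programs limit the search needed to prove a clause. The strongest such limit is determinacy, under which each new variable has at most one binding. Džeroski, Muggleton and Russell [1992] showed that a determinate clause of constant depth is learnable. Cohen [1993] examined two relaxations. He showed that logarithmic depth makes prediction cryptographically hard, by emulating circuits. He also showed that a constant amount of indeterminacy can be tolerated, provided that the language has polynomial literal support: roughly, all of its clauses must be assembled from one small pool of literals.

The second result combines a semantic restriction with a strong syntactic one, and it does not say what the semantic restriction is worth alone. Suppose that a clause may have any depth and any number of variables, but that a Prolog interpreter never finds more than $l$ solutions to a prefix of it. How complicated can its concept be?

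We show that the answer depends on the background theory. In general the concept can be an arbitrary circuit, even for $l=2$ and depth one. The theory used to show this, like the one in Cohen's circuit construction, is so expressive that testing whether an unrestricted clause covers an instance is NP-complete.

Our main result is that no such construction exists over a *tractable* theory. Over any such theory, a clause of bounded indeterminacy collapses to a polynomial-size CNF formula over simple tests. This is not a consequence of tractability alone. The theory of Horn implications is tractable, yet its unrestricted clauses emulate all circuits, and are hard to learn even with membership queries [Dalmau, 1999]. Once indeterminacy is bounded, the same clauses become equivalent to DNF as a prediction problem, and can be learned with membership queries. To our knowledge, the general collapse is new even for determinate clauses.

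More specifically, Section 3 gives the negative result. Section 4 derives the collapse from an algebraic intersection theorem, which is proved in Section 5. Section 6 shows that the resulting picture is complete for theories with two constants. We end with a summary and a discussion of related work.

## 2 Preliminaries

### 2.1 Learning models

A language is *polynomially predictable* if its concepts can be pac-learned, against every distribution, using any hypotheses that can be evaluated in polynomial time. It is predictable *with membership queries* if the learner may also ask for the labels of instances of its choice.

Following Pitt and Warmuth [1990], we write $\mathcal L_1\trianglelefteq\mathcal L_2$ if there are a polynomial-time mapping of instances and a polynomially size-bounded mapping of concepts that together preserve membership. Predictability of $\mathcal L_2$ then implies that of $\mathcal L_1$. Two languages are *equivalent* if each reduces to the other.

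We write $\mathcal L_{\rm CNF}$ for CNF formulae and $\mathcal L_{\rm CIRC}$ for boolean circuits. By complementation, $\mathcal L_{\rm CNF}$ is predictable exactly when DNF is. If one-way functions exist, $\mathcal L_{\rm CIRC}$ is not predictable, even with membership queries [Goldreich *et al.*, 1986; Håstad *et al.*, 1999].

### 2.2 Clauses with bounded indeterminacy

A *background theory* $K$ is a fixed finite set of ground facts, of arity at most $j$, where $j\ge2$. Its set of constants is $A$, and $d=|A|\ge2$. We consider nonrecursive function-free clauses
$$\mathit{target}(X_1,\dots,X_n)\leftarrow B_1\wedge\dots\wedge B_s$$
with distinct head variables. The body may use the predicates of $K$, equality, and constants. The *instances* are all the tuples in $A^n$.

Variables not in the head are *free*. A *witness* for an instance is an assignment of constants to the free variables that makes the body true. The *concept* of the clause is the set of instances that have a witness.

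**Definition 1 ($l$-indeterminate [Cohen, 1993])** *A clause is $l$-indeterminate if, on every instance, each prefix of its body is satisfied by at most $l$ assignments to the free variables of that prefix. The language of all such clauses over $K$ is $\mathcal L^1_{l\text{-INDET}}[K]$.*

This language has no depth bound, and it contains all determinate clauses. When we do speak of depth, head variables have depth zero. A free variable has depth one more than the deepest previously seen variable in the literal that introduces it, or depth one if there is none.

### 2.3 Tractable background theories

An operation $t:A^r\to A$ is a *polymorphism* of $K$ if applying it, argument by argument, to any $r$ facts about a predicate gives a fact about that predicate. We consider only *idempotent* polymorphisms, those with $t(a,\dots,a)=a$. They make $A$ an algebra, and a *subalgebra* of $A^n$ is a subset closed under them.

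An operation of arity at least two is *cyclic* if rotating its arguments does not change its value. An algebra is *affine* if it has an abelian group structure in which $x-y+z$ is a term operation, and every term operation has the form $\sum_i\alpha_ix_i$ for group endomorphisms $\alpha_i$.

**Definition 2 (Classes of theories)** *A theory $K$*

- *is* tractable *if it has a cyclic polymorphism;*
- *has* bounded width *if it is tractable, and no affine algebra with more than one element is a homomorphic image of a subalgebra of $A$;*
- *is a* semilattice theory *if the meet of some semilattice order on $A$ is a polymorphism.*

Each class contains the next. The first condition says that $A$ is a Taylor algebra [Barto and Kozik, 2012]. Testing whether an unrestricted clause covers an instance takes polynomial time when it holds, and is NP-complete otherwise [Bulatov, 2017; Zhuk, 2020]. The second condition describes the theories for which local consistency methods suffice [Barto and Kozik, 2014]. These algorithmic results explain the names; our proofs do not use them.

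### 2.4 Tests

A *polynomial of degree at most $D$ modulo $p$* is a sum of functions $A^n\to\mathbb Z_p$, each depending on at most $D$ coordinates. Throughout, we set
$$D=d^{\lceil\log_2d\rceil}.$$
To each class of theories we attach a family of *tests* on instances.

- For tractable theories, a *modular test* is an equation $P(x)=0$, where $P$ has degree at most $D$ modulo a prime $p\le d$.
- For bounded width, a *pair test* is a condition $(x_u,x_v)\ne(a,b)$.
- For semilattice theories, an *order test* is a condition $x_u\ge a$. When using these tests, we regard the meet as the only operation of $A$.

Each family also includes the test that always fails. Notice that pair tests are modular tests.

## 3 Bounded indeterminacy alone does not give predictability

A bound on the solutions of each prefix does not limit how often a clause branches. The clause may branch, discard one alternative, and branch again.

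**Theorem 1** *There is a theory $K$ of six facts such that $\mathcal L_{\rm CIRC}\trianglelefteq\mathcal L^1_{2\text{-INDET}}[K]$, by a reduction that uses only clauses of depth one.*

Thus, if one-way functions exist, polynomial literal support cannot be dropped from Cohen's theorem, or replaced by a depth bound.

**Proof:** Let $K$ contain $\mathit{bit}(0)$, $\mathit{bit}(1)$, and the four facts defining $\mathit{nand}$. Write the circuit with NAND gates, in topological order. For a gate with inputs $U,V$ and output $Y$, append
$$\mathit{bit}(Y)\wedge\mathit{nand}(U,V,Y).$$
If the preceding literals have one solution, the first new literal raises this number to two and the second returns it to one. For the output $Y$ of the circuit, finish with $\mathit{bit}(Z)\wedge\mathit{nand}(Y,Z,Y)$, which succeeds exactly when $Y=1$. Every free variable is introduced by $\mathit{bit}$, and so has depth one. ■

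Conversely, $\mathcal L^1_{l\text{-INDET}}[K]\trianglelefteq\mathcal L_{\rm CIRC}$ for every $K$ and $l$, since a clause can be evaluated in polynomial time by listing the solutions of successive prefixes.

## 4 Bounded indeterminacy over tractable theories

### 4.1 Clauses collapse to CNF

Our main result needs only a bound on the number of solutions of the whole body.

**Theorem 2** *Let $K$ belong to one of the classes of Definition 2. Suppose that a clause with $n$ arguments and $s$ literals has at most $l$ witnesses on every instance. Then its concept is defined by a CNF formula, over the tests of that class, of size at most $(2ns)^\kappa$. The exponent $\kappa$ depends only on $K$ and $l$, and grows polynomially with $l$.*

In particular, over a tractable theory a determinate clause of any depth has a polynomial-size circuit of constant depth, with modular gates and unbounded fan-in. Before proving the theorem, we draw two consequences for learning.

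**Corollary 1** *If $K$ has bounded width, then $\mathcal L^1_{l\text{-INDET}}[K]\trianglelefteq\mathcal L_{\rm CNF}$ for every $l$.*

**Proof:** Map an instance to the outcomes of the $O(n^2)$ pair tests. ■

Every algorithm for predicting DNF therefore applies to these clauses. For example, that of Klivans and Servedio [2004] predicts them in time $2^{O(n^{2/3}\log n\,\log(ns))}$.

**Corollary 2** *If $K$ is a semilattice theory, then $\mathcal L^1_{l\text{-INDET}}[K]$ is polynomially predictable with membership queries, for every $l$.*

**Proof:** Encode an instance by the outcomes of the order tests. This turns meets into bitwise conjunctions. The concept is a subalgebra, so the set of codes of positive instances is closed under conjunction.

This set has a polynomial-size CNF formula: take the formula of Theorem 2, and add, for each argument, a constant-size formula saying that its bits form a code. Shorten each disjunction to a prime implicate. The prime implicates of a set closed under conjunction are Horn, so the result is a Horn formula.

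Horn formulae are learnable in polynomial time from equivalence and membership queries [Angluin *et al.*, 1992], and hence from random examples and membership queries. A query that is not a code is answered negatively. ■

### 4.2 Proof of the collapse

Define the *closure* of $X\subseteq A^n$ to be the set of tuples that pass every test passed by all members of $X$.

The closure of a subalgebra is a subalgebra. This is immediate for pair tests and order tests. For modular tests, suppose that $P$ vanishes on $X$, and let $t$ be an operation of $A$. Then $P(t(x^1,\dots,x^r))$ vanishes when all $x^i$ lie in $X$. When all but one of the $x^i$ are fixed, it has degree at most $D$ in the remaining one. So we may extend the arguments from $X$ to its closure one at a time.

The following is proved in Section 5.

**Theorem 3 (Intersection theorem)** *For each class of theories, with its family of tests, nonempty subalgebras $X_1,\dots,X_q$ of $A^n$ that have the same closure have a common element.*

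It follows that subalgebras with no common element can be separated by a short decision list.

**Lemma 1** *Let $X_1,\dots,X_q$ be subalgebras of $A^n$ with empty intersection. There is a list of at most $L=d(nd+1)^D$ tests, each labeled by an index, such that every $x\in A^n$ fails some test, and $x\notin X_i$ if the first test it fails is labeled $i$.*

**Proof:** We build the list in rounds. At the start of a round, the set $Z$ of tuples passing all tests so far is a subalgebra; initially $Z=A^n$.

Suppose that $Z$ is nonempty. By Theorem 3, some $X_i\cap Z$ has a closure $Z'$ strictly smaller than $Z$. Append tests passed by all of $X_i\cap Z$, labeled $i$ and each not implied by its predecessors, until the surviving set is $Z'$. A tuple that first fails one of these tests lies in $Z$ but not in $X_i\cap Z$. Repeat until $Z$ is empty.

No test is repeated, which gives the length bound for pair tests and order tests. For modular tests, the polynomials listed for each prime are linearly independent, in a space of dimension at most $(nd+1)^D$. ■

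We also need a combinatorial lemma. Given a collection of *forbidden* partial assignments, call an assignment *allowed* if it extends none of them.

**Lemma 2** *Suppose that each forbidden assignment involves at most $r\ge1$ variables, and that every set of variables has at most $l$ allowed assignments. If some set of variables has no allowed assignment, then so does a set of at most $(lr+1)^3$ variables.*

**Proof:** Let $V$ be a minimal set with no allowed assignment. Put $z=lr+1$, and suppose that $|V|>z^3$. For each $v\in V$ choose an allowed assignment $\sigma_v$ to $V\setminus\{v\}$. Whenever $\sigma_u$ and $\sigma_v$ disagree at a variable where both are defined, fix one such variable $w(u,v)$.

For a random $z$-element set $Z\subseteq V$, the expected number of pairs $u,v\in Z$ with $w(u,v)\in Z$ is at most
$$\binom z2\frac{z-2}{|V|-2}<1.$$
Choose $Z$ with no such pair.

The assignments $\sigma_v$ for $v\in Z$ have at most $l$ different restrictions to $V\setminus Z$, so $r+1$ of them have the same restriction. By the choice of $Z$, any two of these agree wherever both are defined. Their union is an assignment to $V$. Any $r$ variables lie in the domain of one of them, so the union is allowed, a contradiction. ■

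**Proof of Theorem 2:** A *cell* is a conjunction of tests and negated tests. A *nogood* is a pair $(C,b)$, where $C$ is a cell and $b$ is a partial assignment to the free variables, such that no instance in $C$ has a witness extending $b$. We construct two kinds.

First, take a literal and an assignment to its variables that falsifies it. The values of the head variables define a cell, and the values of the free variables define $b$.

Second, take a set $I$ of at most $l$ free variables, and distinct assignments $b_0,\dots,b_l$ to $I$. Let $X_i$ be the set of instances that have a witness extending $b_i$. It is a subalgebra, because our polymorphisms are idempotent. No instance has $l+1$ witnesses, so $\bigcap_iX_i$ is empty. Apply Lemma 1. For each position in the list, with label $i$, pair $b_i$ with the cell of instances that first fail at that position.

Altogether there are at most $sd^j+(js+1)^ld^{l(l+1)}L$ nogoods.

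Now let $x$ be a negative instance. Forbid the partial assignments of all nogoods whose cells contain $x$. The nogoods of the first kind exclude every total assignment. Those of the second kind leave at most $l$ allowed assignments on any set of variables, since $l+1$ distinct assignments remain distinct on some $l$ or fewer variables. By Lemma 2, with $r=\max(j,l)$, some set $V$ of at most $(lr+1)^3$ variables has no allowed assignment.

Assign the variables of $V$ one at a time, keeping only allowed assignments. Each step generates at most $ld$ candidates. Hence at most $M=ld(lr+1)^3+1$ of these nogoods already exclude every assignment. The intersection of their cells contains $x$, and contains no positive instance.

The negative instances are therefore a union of intersections of at most $M$ of our cells. Negating this description gives a CNF formula of the stated size. ■

### 4.3 Discussion

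Let $K_{\rm HORN}$ define one predicate $\mathit{imp}(X,Y,Z)$ on $\{0,1\}$, which holds unless $X=Y=1$ and $Z=0$. This is a semilattice theory. An unrestricted clause can describe a monotone circuit by implications and require its output to be zero. Supplying each input together with its negation then gives a reduction from $\mathcal L_{\rm CIRC}$.

The same theory shows that the exponent in Theorem 2 must grow with $l$. Divide the arguments into $k$ blocks of size $w$, and let $Y_0$ be the constant 1. For $i=1,\dots,k$, write $\mathit{imp}(Y_i,Y_i,Y_{i-1})$, followed by $\mathit{imp}(Y_{i-1},X,Y_i)$ for each $X$ in block $i$. End with $Y_k=0$.

The $Y_i$ must be nonincreasing, so this clause is $(k+1)$-indeterminate. It holds exactly when some block is all zero. There are $w^k$ negative instances with a single 1 in each block. No two of them falsify the same disjunction of a CNF formula for the concept, since their bitwise conjunction, which is positive, would falsify it too. Thus every CNF formula over the arguments has at least $w^k$ disjunctions.

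Taking $w=2$ also gives an unconditional separation. This concept has an unrestricted clause of length $O(k)$, but by Theorem 2 every $l$-indeterminate clause for it has length $2^{\Omega(k)}$, for fixed $l$.

## 5 Subalgebras that pass the same tests must meet

For order tests, Theorem 3 is immediate: nonempty subalgebras with the same closure have the same least element. We now treat the other two cases. The proof repeatedly shrinks the common closure, while keeping the subalgebras consistent with one another, until one tuple remains.

### 5.1 Algebraic tools

All algebras in this section are finite, and are obtained from the tractable algebra $A$ by products, subalgebras and homomorphic images. A nonempty subalgebra $S$ *absorbs* $R$ if some term takes a value in $S$ whenever all but one of its arguments lie in $S$. Absorption passes to images and preimages under surjective homomorphisms. An algebra is *absorption-free* if no proper subalgebra absorbs it.

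Given homomorphisms $f,g$ defined on $R$, the *$(f,g)$-graph* of $R$ is bipartite, with sides $f(R)$ and $g(R)$. It has one edge joining $f(x)$ to $g(x)$ for each $x\in R$. A term can be applied edge by edge to walks of equal length that start on the same side, and a walk can be lengthened by going back and forth along an edge. In particular, connectedness is a congruence on each side.

We use three published facts.

- **(F1)** $A$ has a cyclic term of every prime arity greater than $d$ [Barto and Kozik, 2012, Theorem 4.1].
- **(F2)** Let $B$ and $C$ be absorption-free. A subalgebra of $B\times C$ that projects onto both factors, and is connected as a bipartite graph, is all of $B\times C$ [Barto and Kozik, 2012, Theorem 2.3].
- **(F3)** If the diagonal of $E^2$ is a class of a congruence, then $E$ is affine [Hobby and McKenzie, 1988; Barto *et al.*, 2015].

Fix a cyclic term $c$ of prime arity $m>d$. The next lemma is essentially from Barto, Kozik and Stanovský [2015].

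**Lemma 3** *Let $E$ be simple and absorption-free, with $2\le|E|\le d$. Then one of the following holds.*

1. *$E$ is* pointed: *there are a term $t$ and elements $e_1,\dots,e_r$ and $0$ of $E$ such that $t$ takes the value $0$ on every tuple differing from $(e_1,\dots,e_r)$ in at most one place.*
2. *$E$ is affine, of prime exponent $p\le d$. Its only subalgebras containing $0$ are $\{0\}$ and $E$, and each cyclic term of prime arity greater than $d$ computes the average of its arguments.*

**Proof:** Powers of $E$ are absorption-free. Indeed, an absorbing subalgebra of $E^k$ projects onto $E^{k-1}$ by induction, and each of its fibers absorbs $E$.

Suppose that some proper subalgebra $T$ of a power $E^k$, $k\ge3$, projects onto $E^2$ on every two coordinates. Take $k$ minimal. Then $T$ projects onto every $k-1$ coordinates. By (F2) and simplicity, each coordinate of $T$ is a function of the others. Fixing $k-3$ coordinates gives a homomorphism $\mu:E^2\to E$ that is a bijection in each variable. A fiber of $\mu$ is the graph of an automorphism $\theta$, so the diagonal is a fiber of $(a,b)\mapsto\mu(a,\theta b)$. By (F3), $E$ is affine.

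In an affine algebra, a subalgebra containing $0$ is a subgroup preserved by all coefficients $\alpha_i$, and hence a congruence class. By simplicity it is $\{0\}$ or $E$. Applying this to $pE$, for a prime $p$ dividing $|E|$, gives $pE=\{0\}$. The coefficients of a cyclic term are equal and sum to the identity. This proves case 2.

Suppose instead that there is no such $T$. Let $(e_1,\dots,e_r)$ list each element three times, and let $W$ be the set of tuples differing from it in at most one place. The restrictions of the $r$-ary terms to $W$ form a subalgebra of $E^W$. Its projection on two distinct coordinates contains the diagonal and a pair off the diagonal. By simplicity and (F2), that projection is $E^2$. The subalgebra is therefore all of $E^W$, and contains a constant function. ■

### 5.2 Homomorphisms to affine algebras have low degree

**Lemma 4** *Let $Q$ be a subalgebra of a power of $A$, and let $p\le d$ be prime. Suppose that $\psi:Q\to\mathbb Z_p$ satisfies*
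$$\psi(c(x^1,\dots,x^m))=m^{-1}\sum_i\psi(x^i).$$
*Then $\psi$ is the restriction of a polynomial of degree at most $D-1$ modulo $p$.*

The idea is to retract $Q$, coordinate by coordinate, onto a set on which a $p$-group acts transitively.

**Proof:** We may assume that $\psi$ is not constant.

*Step 1: retracting onto a loop.* Call an operation on $Q$ *derived* if it is composed from $c$ and constants in $Q$. Derived operations act separately on each coordinate. Let $H$ be the monoid of derived unary maps $f$ for which $\psi\circ f=\alpha\psi+\beta$ with $\alpha\ne0$.

Choose $\eta\in H$ with the smallest image, replace it by a power satisfying $\eta\circ\eta=\eta$, and put $U=\eta(Q)$. This equation forces $\alpha=1$ and $\beta=0$, so $\psi\circ\eta=\psi$. By minimality, every member of $H$ that maps $U$ into $U$ permutes $U$.

Fix $o\in U$ and put $x*y=\eta(c(x,y,o,\dots,o))$. This operation permutes $U$ in each variable. Let $\rho(x)=x*o$ and $\lambda(y)=o*y$, and define
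$$x\cdot y=\rho^{-1}(x)*\lambda^{-1}(y).$$
Then $U$ is a *loop*: the product is a bijection in each variable, and has the identity $0=o*o$. After subtracting a constant from $\psi$, we have $\psi(x\cdot y)=\psi(x)+\psi(y)$. The inverse of a permutation is one of its powers, so the product and its two divisions, $x/y$ and $y\backslash x$, are restrictions of derived operations.

A *word* is an expression in one variable, constants from the loop, and these three operations. Its *weight* is the coefficient of the variable modulo $p$, when $x\cdot y$ is read as $x+y$ and both $x/y$ and $y\backslash x$ as $x-y$. If a word $f$ has nonzero weight, then $f\circ\eta\in H$. Hence

$$\text{every word of nonzero weight is a permutation.}\tag{1}$$

*Step 2: finding a $p$-group.* We claim that in any finite loop satisfying (1), the maps $x\mapsto x\cdot y$ generate a $p$-group $G$. Property (1) passes to quotients, so we use induction on the size of the loop. Let $\mu$ be a minimal nonzero congruence.

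A word $g$ of weight zero has at most one fixed point, because $x\backslash g(x)$ is a permutation. It follows that $g$ is constant on each $\mu$-class. To see this, suppose that $a\mathrel\mu b$ and $g(a)\ne g(b)$. The pairs $(f(g(a)),f(g(b)))$, as $f$ ranges over words, form a reflexive compatible relation. In a loop such a relation is a congruence, because of the Mal'tsev term $(x/y)\cdot z$. By minimality it equals $\mu$. Some word $f\circ g$, of weight zero, then fixes both $a$ and $b$, which is impossible.

Let $C$ be the $\mu$-class of $0$, and suppose that $\sigma\in G$ preserves $C$. The word $x\backslash\sigma(x)$ has weight zero, so $\sigma(x)=x\cdot\sigma(0)$ on $C$. The same holds for $\sigma^p$. Now $\sigma^p(0)$ is the value at $\sigma(0)$ of the word $(\cdots(x\cdot x)\cdots)\cdot x$ with $p$ factors. This word has weight zero and fixes $0$, so $\sigma^p(0)=0$. Thus $\sigma^p$ is the identity on $C$.

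Since $G$ is transitive, conjugation shows that every $\sigma$ preserving all $\mu$-classes satisfies $\sigma^p=1$. These elements form a normal $p$-subgroup, and the quotient is a $p$-group by induction. This proves the claim.

*Step 3: computing $\psi$.* There is a homomorphism $\chi:G\to\mathbb Z_p$ with $\psi(gx)=\psi(x)+\chi(g)$. On each coordinate projection of $U$, the group $G$ acts as a transitive $p$-group. By the standard description of the Sylow subgroups of symmetric groups, the values in that coordinate can be written with at most $\log_pd$ digits from $\mathbb Z_p$, so that each element of $G$ acts in the form
$$(a_1,a_2,a_3,\dots)\mapsto(a_1+f_1,\ a_2+f_2(a_1),\ a_3+f_3(a_1,a_2),\ \dots).$$
We may arrange that all digits of the identity $0$ vanish. Call the vector of the $k$-th digits of a tuple its *$k$-th layer*.

Let $U_k$ consist of the tuples in $U$ whose first $k-1$ layers vanish, and let $G_k=\{g:g0\in U_k\}$. Each $g\in G_k$ preserves $U_k$ and translates its $k$-th layer by a fixed vector $v(g)$. These vectors form a subspace. By transitivity, it contains the $k$-th layer of every tuple in $U_k$. Choose $g_1,\dots,g_r\in G_k$ whose vectors are a basis of it. There are linear functions $\tau_i$ of the $k$-th layer such that, for $x\in U_k$,
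$$x'=g_r^{\tau_r}\cdots g_1^{\tau_1}x\in U_{k+1},\qquad \psi(x)=\psi(x')-\sum_i\tau_i\chi(g_i),$$
where the exponents are taken in $\{0,\dots,p-1\}$.

Consider the $w$-th digit of a coordinate of a partial product $g_i^{\tau_i}\cdots g_1^{\tau_1}x$. It is the corresponding digit of $x$ plus a sum of functions, each depending on one $\tau_{i'}$ and on $w-1$ lower digits of an earlier partial product. Any function over $\mathbb Z_p$ has degree at most $p-1$ in each argument. By induction on $w$, the degree of this digit in the digits of $x$ is at most
$$(p-1)\Bigl(1+\sum_{w'<w}(p-1)p^{w'-1}\Bigr)=(p-1)p^{w-1}<d.$$

After at most $\log_2d$ such rounds we reach $0$. The functions $\tau_i$ of round $k$ have degree at most $d^{k-1}$ in the original digits. So $\psi$ has degree at most $D/d\le D-1$ in the digits. Finally, $\psi(x)=\psi(\eta(x))$ on $Q$, and each digit of $\eta(x)$ depends on one coordinate of $x$. ■

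### 5.3 The invariant

A subalgebra $S$ of $R$ is *$(f,g)$-faithful in $R$* if any two vertices of its $(f,g)$-graph that are connected in the graph of $R$ are connected in the graph of $S$. It suffices to check vertices on one side. Faithfulness is transitive, and it remains true when $R$ is replaced by an algebra between $S$ and $R$.

**Lemma 5** *$S$ is $(f,g)$-faithful in $R$ in each of the following cases. In the last two, $E$ is as in Lemma 3, $h:R\to E$ is a homomorphism, and $S=h^{-1}(0)$.*

1. *$S$ absorbs $R$.*
2. *$h$ factors through both $f$ and $g$.*
3. *$(g,h)$ maps $R$ onto $g(R)\times E$, and either $E$ is pointed, or $E$ is affine and $h$ factors through $f$.*

**Proof:** In case 1, let $t$ be the absorbing term, and take a walk in $R$ between $a,b\in g(S)$. Put this walk in position $k$ of $t$. In each earlier position go back and forth along an edge of $S$ at $b$, and in each later position do the same at $a$. The result is a walk in $S$ that changes the $k$-th argument of $t(b,\dots,b,a,\dots,a)$ from $a$ to $b$. Taking the positions in turn connects $a$ to $b$.

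In case 2, the graph of $S$ is a union of components of the graph of $R$.

In case 3 we have $g(S)=g(R)$, so it is enough to treat a walk with two edges $x,x'$, where $f(x)=f(x')$. Use the construction of case 1; the edges at $a$ and $b$ can now be chosen with any values of $h$. If $E$ is pointed, use its term and the values $e_i$. If $E$ is affine, then $h(x)=h(x')$. Use $c$, with the value $-h(x)$ in one of the other positions and $0$ in the rest. ■

From now on, $X_1,\dots,X_q$ are nonempty subalgebras with the same closure $Z$. Write $\pi_u$ for projection on coordinate $u$, and $\pi_{<u}$ for projection on the preceding coordinates. For a subalgebra $R$ of $Z$, put $R_i=X_i\cap R$ and $A_u=\pi_u(R)$.

A *pattern* is a cyclic sequence $u_0,i_0,\dots,u_{k-1},i_{k-1}$ of coordinates and indices. Its digraph has the vertices $(\nu,a)$, for $\nu\in\mathbb Z_k$ and $a\in A_{u_\nu}$; we call $\nu$ the *level*. Each $x\in R_{i_\nu}$ gives an arc from $(\nu,x_{u_\nu})$ to $(\nu+1,x_{u_{\nu+1}})$.

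**Definition 3 (Good subalgebra)** *A nonempty subalgebra $R$ of $Z$ is* good *if the following hold for all $i,u,v$.*

- **(G1)** $\pi_u(R_i)=A_u$.
- **(G2)** *$R_i$ is $(\pi_{<u},\pi_u)$-faithful in $X_i$.*
- **(G3)** *$R_i$ is $(\pi_u,\pi_v)$-faithful in $R$.*
- **(G4)** *In the digraph of every pattern, every arc lies on a directed cycle.*

The closure $Z$ is good. Condition (G2) is trivial, and (G1) and (G3) hold because $Z$ and all the $X_i$ have the same binary projections. For the same reason, the entries of any tuple of $Z$ trace a cycle around any pattern, which gives (G4).

Modular tests enter only through the next lemma.

**Lemma 6** *Suppose that closure is taken with modular tests. Let $R$ be good, and let $E$ be affine as in Lemma 3. If a homomorphism $\varphi:R\to E$ vanishes on some $R_i$, then it vanishes on $R$.*

**Proof:** Suppose not. Then $\varphi$ is not constant. Let $u$ be least such that $\varphi$ depends only on the first $u$ coordinates. For some prefix $y$ of length $u-1$, the homomorphism $\gamma(a)=\varphi(y,a)$ is not constant on the subalgebra
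$$F=\{x_u: x\in R,\ \pi_{<u}(x)=y\}.$$
Let $\sim$ be connectedness on $\pi_u(X_i)$ in the $(\pi_{<u},\pi_u)$-graph of $X_i$.

We claim that $\gamma(a)=\gamma(a')$ whenever $a,a'\in F$ and $a\sim a'$. By (G1) and (G2), these vertices are connected in the graph of $R_i$. So the graph of $R$ has a closed walk that goes from $a$ through $y$ to $a'$, and returns along edges of $R_i$. Pad the return so that the whole walk has $2m'$ edges, with $m'>d$ prime.

Apply a cyclic term of arity $m'$ to the odd-numbered edges, and separately to the even-numbered edges. The two lists have the same prefixes, and their $u$-th entries differ by a rotation. The results therefore have the same value of $\varphi$. These values are $\gamma(a)/m'$ and $\gamma(a')/m'$, which proves the claim.

Hence $\gamma$ extends to a homomorphism, constant on classes, on the union $F'$ of the $\sim$-classes that meet $F$. For $x\in X_i$ with $x_u\in F'$, the rule $\pi_{<u}(x)\mapsto\gamma(x_u)$ is then a well-defined homomorphism on a subalgebra of $A^{u-1}$.

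Choose an additive map $\theta:E\to\mathbb Z_p$ such that $\theta\gamma$ is not constant on $F$. By Lemma 4, there is a polynomial $P$ of degree at most $D-1$ such that every $x\in X_i$ satisfies
$$[x_u\in F']\,\bigl(\theta\gamma(x_u)-P(\pi_{<u}(x))\bigr)=0,$$
where the bracket is an indicator. This is a modular test, so it holds on $Z$ and hence on $R$. But then $\theta\gamma$ has the constant value $P(y)$ on $F$, a contradiction. ■

### 5.4 Shrinking a good subalgebra

**Lemma 7** *A good subalgebra $R$ with more than one element has a proper good subalgebra.*

This completes the proof of Theorem 3: some single tuple is good, and by (G1) it belongs to every $X_i$.

**Proof:** We choose a coordinate $w$ and a nonempty proper subalgebra $B$ of $A_w$, and pass to $R[B]=\{x\in R:x_w\in B\}$. Define $R_i[B]$ in the same way. Call $B$ *safe* if $R[B]$ satisfies (G1).

*Step 1: choosing a safe restriction.* Suppose first that some $A_u$ has a proper absorbing subalgebra. We call this the *absorbing case*. Form a digraph on the pairs $(u,C)$, where $C$ is a proper absorbing subalgebra of $A_u$. Draw an arc from $(u,C)$ to $(v,C')$ when $C'=\{x_v:x\in R_i,\ x_u\in C\}$ for some $i$. Choose $(w,B)$ in a strong component that no arc leaves.

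For any $i$ and $u$, the set $C=\pi_u(R_i[B])$ absorbs $A_u$. If $C=A_u$, then certainly $C=\pi_u(R[B])$. Otherwise the arc from $(w,B)$ to $(u,C)$ lies on a closed walk, which defines a pattern. The sets along this walk form a set of vertices that no arc of the pattern's digraph leaves. By (G4), no arc enters it. Thus $x_w\in B\Leftrightarrow x_u\in C$ holds on $R_i$. By (G1) and (G3) it holds on $R$, and again $C=\pi_u(R[B])$. So $B$ is safe.

Now suppose that every $A_u$ is absorption-free. Let $w$ be the *first* coordinate with $|A_w|>1$. Let $E$ be a simple quotient of $A_w$ with more than one element, and let $h:R\to E$ be the induced map. Then $E$ is absorption-free, and Lemma 3 gives the *pointed case* or the *affine case*. The affine case cannot occur if $K$ has bounded width, so in that case we are using modular tests.

Call a coordinate $u$ *tied* if $h$ factors through $\pi_u$ on $R$, and *loose* otherwise. We claim that
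$$(\pi_u,h)(R_i)=A_u\times E\quad\text{for every loose }u\text{ and every }i.\tag{2}$$
If this fails, then (F2) and simplicity show that $h$ factors through $\pi_u$ on $R_i$. So $h$ is constant on each component of the $(\pi_w,\pi_u)$-graph of $R_i$. By (G1) and (G3), the graph of $R$ has the same components, and $u$ is tied.

By (2) for loose coordinates, and (G1) for tied ones, the preimage in $A_w$ of each element of $E$ is safe. Let $B$ be the preimage of $0$.

*Step 2: faithfulness.* In the absorbing case, $R_i[B]$ absorbs $R_i$, and Lemma 5 gives (G2) and (G3).

Consider (G2) in the other two cases. If $u\le w$, the prefix $\pi_{<u}$ is constant on $R$, so the graph of $R_i[B]$ is connected. If $u>w$, then $h$ factors through $\pi_{<u}$, and Lemma 5 applies to $R_i[B]$ in $R_i$ whether $u$ is tied or loose.

Lemma 5 also gives (G3), except when $E$ is affine and both $u$ and $v$ are loose. In that situation, label each edge $x$ of the $(\pi_u,\pi_v)$-graph of $R_i$ by $h(x)$. By (2), each vertex has edges of every label. The *sum* of a walk starting in $A_u$, with labels $h_1,h_2,\dots$, is $h_1-h_2+h_3-\cdots$. We prove two claims.

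*(a) For $x\in R[B]$, some walk from $x_u$ to $x_v$ has sum zero.* Some walk joins these vertices, by (G1) and (G3). The pairs $(a,e)$ such that a closed walk at $a$ has sum $e$ form a subalgebra of $A_u\times E$ containing $A_u\times\{0\}$.

If some closed walk has nonzero sum, this subalgebra projects onto $E$, and by (F2) it is all of $A_u\times E$. Any sum can then be canceled by a closed walk. Otherwise, for every $x\in R$, all walks from $x_u$ to $x_v$ have the same sum $\sigma(x)$. Applying terms to walks shows that $\sigma$ is a homomorphism. The homomorphism $h-\sigma$ vanishes on $R_i$, and so by Lemma 6 it vanishes on $R$. This proves (a).

*(b) If a walk of sum zero joins $a,b\in A_u$, then so does a walk whose labels are all zero.* Let the labels be $h_1,\dots,h_{2k}$. Put $\mu_0=0$ and $\mu_\nu=-h_\nu-\mu_{\nu-1}$. Since the sum is zero, $\mu_{2k}=0$. By going back and forth along edges, we find at each vertex of $A_u$ closed walks of length $2k$ with the label sequences
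$$(\mu_1,\mu_1,\mu_3,\mu_3,\dots),\qquad(0,\mu_2,\mu_2,\mu_4,\mu_4,\dots,0),\qquad(0,\dots,0).$$

Apply $c$ with the given walk in one position, closed walks at $b$ in the earlier positions, and closed walks at $a$ in the later ones. Use the first two label sequences once each, and the third elsewhere; this is possible since $m\ge3$. The labels at time $\nu$ add up to $h_\nu+\mu_{\nu-1}+\mu_\nu=0$. Taking the positions in turn proves (b).

Given $x\in R[B]$, extend the walk from (a) by one edge labeled zero, and apply (b). This connects $x_u$ to $x_v$ in the graph of $R_i[B]$, and proves (G3).

*Step 3: cycles.* Fix a pattern of length $k$, with digraph $\Gamma$. For a safe set $B'$, let $\Gamma[B']$ be the digraph of the same pattern for $R[B']$. Each of its vertices has an incoming and an outgoing arc. Put $N=(kd)!$. From any vertex of $\Gamma[B']$ we can therefore walk $N$ steps, forward or backward, to a vertex that lies on a closed walk of length $N$.

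By (G4), a walk in $\Gamma$ whose length is a multiple of $N$ has a return walk with the same property: return to the start, and then go around the resulting circuit $N-1$ more times.

It suffices to prove the following at one level of our choice: if $\Gamma[B]$ has a walk of length $N$ from $a$ to $b$, both at that level, then it has a walk from $b$ to $a$. Indeed, every arc of $\Gamma[B]$ lies on such a walk.

In the absorbing and pointed cases there are a term $t$ and safe sets $B_1,\dots,B_r$ such that $t$ takes a value in $B$ whenever all but one of its arguments lie in their respective sets. In the absorbing case, all $B_\nu$ equal $B$. In the pointed case they are the preimages of the $e_\nu$. If, in the pointed case, every coordinate of the pattern is tied, then $h$ is constant along walks and there is nothing to prove. Otherwise we choose a level with a loose coordinate. In both cases $a$ and $b$ are now vertices of every $\Gamma[B_\nu]$.

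In $\Gamma[B_\nu]$, walk $N$ steps forward from $b$ to $b_\nu$, and $N$ steps backward from $a$ to $a_\nu$, where $a_\nu$ and $b_\nu$ lie on closed walks of length $N$. In $\Gamma$ there is a walk from $b_\nu$ to $a_\nu$ whose length is a multiple of $N$. We obtain the following walks in $\Gamma[B]$:
$$b\to t(b_1,\dots,b_r)\to t(a_1,b_2,\dots,b_r)\to\dots\to t(a_1,\dots,a_r)\to a.$$
In each middle stage, one argument follows its walk in $\Gamma$ while the others repeat their closed walks.

In the affine case, walk $N$ steps forward from $b$ to $b'$, and backward from $a$ to $a'$, where $a'$ and $b'$ lie on closed walks of length $N$ in $\Gamma[B]$. After padding, we have four walks of a common length. Three lie in $\Gamma[B]$: the closed walks at $a'$ and $b'$, and a walk from $a'$ to $b'$. The fourth lies in $\Gamma$ and returns from $b'$ to $a'$. Since $E$ has exponent $p$, applying $c$ to these walks gives a walk in $\Gamma[B]$ whenever the fourth is used in exactly $p$ positions, or in none.

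Start from $c(b',\dots,b')$. Change $p$ arguments from $b'$ to $a'$, and then change $p-1$ of them back. Repeat until only $p$ copies of $b'$ remain, and change those together. This leads from $b'$ to $a'$, and hence from $b$ to $a$. ■

## 6 Background theories with two constants

For $A=\{0,1\}$, the upper bounds above can be matched. A *near-unanimity* operation has arity at least three, and returns $a$ whenever all but one of its arguments equal $a$. By Post's [1941] classification, every finite theory on two constants falls under one of the following cases.

**Theorem 4** *Let $K$ have two constants, and let $l\ge2^{16}$ be fixed.*

1. *If $K$ has a near-unanimity polymorphism, or the polymorphism $x+y+z$, then $\mathcal L^1_{l\text{-INDET}}[K]$ is polynomially predictable.*
2. *If its idempotent polymorphisms are exactly the conjunctions, or exactly the disjunctions, then the language is equivalent to $\mathcal L_{\rm CNF}$, and is predictable with membership queries.*
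3. *If its idempotent polymorphisms are exactly the projections, then the language is equivalent to $\mathcal L_{\rm CIRC}$.*

*If one-way functions exist, the language is thus predictable with membership queries exactly when $K$ is tractable.*

**Proof:** In case 1, even unrestricted clauses are predictable [Dalmau, 1999]. The other upper bounds are Corollaries 1 and 2 and the remark after Theorem 1.

For the lower bounds we use the indicator construction of Jeavons, Cohen and Gyssens [1997]. Introduce a variable $Y_w$ for each $w\in\{0,1\}^r$, and replace $Y_{0\cdots0}$ and $Y_{1\cdots1}$ by the constants 0 and 1. For each sequence of $r$ facts about a predicate, write a literal whose arguments are indexed by the columns of those facts. The solutions of the resulting conjunction $\Phi_r$ are exactly the idempotent polymorphisms of arity $r$.

In case 3, $\Phi_4$ has four solutions. The pair $(Y_{0011},Y_{0101})$ takes each value once, and $Y_{1110}$ is its NAND. Use one copy of $\Phi_4$ for each gate of a circuit, and require the output to be 1. Each completed copy leaves one solution. Each copy has fewer than 16 new variables, so the clause is $2^{16}$-indeterminate. The instance mapping is the identity, so this reduction also preserves membership queries.

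In case 2 we may assume, by symmetry, that the polymorphisms are the conjunctions. Then $\Phi_3\wedge(Y_{011}=0)$ has four solutions, namely the conjunctions that include the first argument. The pair $(Y_{101},Y_{110})$ takes each value once, and $Y_{100}$ is its AND. Map a boolean assignment to the list of its bits and their negations. For each disjunction of a CNF formula, compute the AND of its negated literals with copies of this gadget, and require the result to be 0. The same count bounds the indeterminacy. ■

## 7 Summary and related work

### 7.1 Summary

Table 1 collects the results. Every row includes $K_{\rm HORN}$, so in every row unrestricted clauses can emulate circuits.

| Background theory | Clauses of bounded indeterminacy | Consequence for learning |
|---|---|---|
| Arbitrary | Can express all circuits, with $l=2$ and depth one | Cryptographically hard |
| Tractable | Polynomial CNF over modular tests | No harder than constant-depth circuits with modular gates |
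| Bounded width | Polynomial CNF over pair tests | No harder than DNF |
| Semilattice | Polynomial Horn formula over order tests | Predictable with membership queries |

*Table 1: The effect of bounding indeterminacy*

By Theorem 4, the last three rows cannot be improved to predictability from examples alone unless DNF is predictable. Daniely and Shalev-Shwartz [2016] show that it is not, assuming that random satisfiability instances are hard to refute.

### 7.2 Related work

The closest earlier result is Cohen's [1993] theorem on $l$-indeterminate languages with polynomial literal support. Cohen [1994] later showed that local clauses subsume determinate clauses of constant depth. Both results restrict the syntax of the clause and let the background theory vary. We fix the theory and restrict only the number of solutions.

Unrestricted clauses over a fixed theory are conjunctive queries over a finite structure. Their learnability was classified for two constants by Dalmau [1999], and in general by Idziak *et al.* [2010] and Chen and Valeriote [2019]. Our upper bounds apply to many theories on the hard side of those classifications, among them $K_{\rm HORN}$.

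Definitions with unique witnesses appear in the counting reductions of Creignou and Hermann [1996]. Lagerkvist and Nordh [2019] determine when they define the same boolean relations as ordinary existential definitions, and the gadgets of Section 6 are of this kind. Theorem 2 concerns the complexity of what a *short* definition can express, and it holds over every finite domain.

Several parts of the proof adapt known ideas. For pair tests, Theorem 3 follows from Barto's [2016] theorem on bounded width. The alternation between absorbing and pointed restrictions, and the cycle condition (G4), are modeled on Barto and Kozik [2014]. Comparing tuples with a common prefix comes from Bulatov and Dalmau [2006]. The first two steps of Lemma 4 are a direct version of the analysis of minimal sets by Hobby and McKenzie [1988]. Its third step combines sifting in permutation groups [Furst *et al.*, 1980] with the polynomial representation of computations in $p$-groups [Barrington *et al.*, 1990]. Reading a separator off a refutation, as in Lemma 1, is the idea behind feasible interpolation [Krajíček, 1997].

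## 8 Conclusions

We have shown that bounded indeterminacy, with no accompanying syntactic restriction, does not by itself make clauses learnable. Over every tractable background theory, however, it eliminates deep computation: the clause becomes a polynomial-size CNF formula over tests of bounded degree. For theories of bounded width this places the learning problem no higher than DNF, and for semilattice theories it gives a polynomial algorithm with membership queries.

Two problems remain open here. The first is whether membership queries suffice for every tractable theory; we have proved this for semilattice theories and for theories with two constants. The second is the true growth of the exponent in Theorem 2. For $K_{\rm HORN}$ with order tests it is at least linear in $l$, while our upper bound is a polynomial of higher degree.
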